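# A Percolation Threshold for Identifying Random Gene Networks under Selection Bias and Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene perturbations separate regulation from latent confounding and selection only up to an equivalence class. We determine how much is lost in large sparse networks. Let regulations, confounded pairs and selection pairs among $n$ genes appear independently with probabilities $c/n$, $\lambda/n$ and $\sigma/n$. Assume finite-state faithful mechanisms, and exact knowledge of the distribution of surviving cells under all soft perturbations and at most one knockout per cell. There is a sharp threshold at $\lambda\theta=1$, where

$$\theta=\tfrac1c\ln\big(e^{-\sigma}+(1-e^{-\sigma})e^{c}\big).$$

At or below it, all but a vanishing fraction of the relations are identifiable. Above it, a positive fraction of each of the three kinds cannot be identified by any method. Whatever the true mechanisms are, another faithful model produces exactly the same data, using lethal states that no survivor displays. For selection pairs we compute the identifiable fraction exactly and attain it with conditional independence tests. With any fixed number of knockouts per cell, we compute the exact fraction of selection pairs that such tests can find, and the threshold does not move. If $\lambda(1-e^{-\sigma})>1$, no fixed number of knockouts lets any method identify almost all regulations.

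## 1 Introduction

Two genes can be dependent because one regulates the other, because they share a hidden regulator, or because a cell survives only when their expression levels meet a joint criterion. Luo et al. [1] showed that these explanations respond differently to perturbation. Their algorithm GISL identifies them up to classes of conditional independence (CI) patterns. The remaining ambiguity comes from inducing paths, which can produce the pattern of a relation that is absent. Later work breaks some inducing paths with hard interventions [2], and recovers the maximal ancestral graph with quadratically many tests [3].

How much of a large network do these classes determine, and could a method that uses whole distributions do better? In a small sparse network, inducing paths are rare accidents. In a large one they can percolate. The genes upstream of selection then contain a giant confounded component, and any two regulators of that component look like a selection pair.

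We show that this ambiguity goes beyond CI patterns. The giant component can carry the expression of one gene to another, and can enforce an arbitrary criterion on a distant pair. It can do so without leaving a trace in the survivors, whichever single gene is knocked out.

We make three contributions. They concern Erdős–Rényi networks with pairwise confounding and selection, finite-state faithful models in which some states may be lethal, and exact survivor distributions.

1. With at most one knockout per cell, we compute the limiting fraction of identifiable selection pairs. A CI algorithm attains it, and the matching bound holds against every method and for every faithful choice of the true mechanisms (Theorem 3.2).
2. With one knockout per cell, regulation, confounding and selection share one sharp threshold for almost complete identification (Theorem 3.3).
3. With any fixed number of knockouts, we give the exact limit of CI methods for selection pairs. Under a stronger density condition, we also give a lower bound for regulations against every method (Theorem 3.4).

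Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Preliminaries

### 2.1 Causal formulation of networks and perturbations

**Definition 2.1 (Network).** A network $G$ on genes $[n]$ has three kinds of *relations*:

- *regulations* $u\to v$, which form an acyclic graph;
- *confounded pairs* $u\leftrightarrow v$, each with its own latent variable $L_{uv}$;
- *selection pairs* $\{u,v\}$, each with its own survival indicator $S_{uv}$.

A gene is *selected* if it belongs to a selection pair. The genes of a confounded pair are *spouses*. Every gene counts as its own ancestor and descendant.

A *model* on $G$ consists of equations

$$X_v=f_v\big(X_{\mathrm{pa}(v)},(L_{uv})_{u\leftrightarrow v},E_v,I_v\big),\qquad S_{uv}=f_{uv}(X_u,X_v,\xi_{uv})\in\{0,1\}.$$

The variables $L,E,\xi,I$ are mutually independent, and all variables take finitely many values. The indicator $I_v$ switches on a soft perturbation of gene $v$ and has a known nondegenerate Bernoulli law.

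A *knockout* of $v$ is a hard intervention: $X_v$ is drawn afresh from a known law, which may depend on $I_v$. Knocking out a set $T$ gives the network $G_T$, in which no gene or latent variable points into $T$. Let $P_T$ be the law of $(X,I)$ in this experiment given that every $S_{uv}=1$. We assume that this event has positive probability.

**Definition 2.2 (Screen).** The *$k$-screen* of a model is the family $(P_T)_{|T|\le k}$.

Thus a $0$-screen contains all soft perturbations, and a $1$-screen adds all single knockouts. States that occur only in dead cells are not observed.

All d-separations below are among the variables $(X,I)$, given all the $S_{uv}$, in the DAG of $G_T$ augmented with the edges $I_v\to X_v$. Each d-separation implies the corresponding CI relation in $P_T$.

**Assumption 2.3 (Faithfulness).** For $|T|\le k$, every CI relation in $P_T$ is a d-separation.

Every network carries faithful models, because generic probability tables are faithful [8]. Relabelling the states of each $S_{uv}$ shows that this remains true at the particular value $S=1$.

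**Definition 2.4 (Identifiable and certified relations).** Given a faithful model on $G$, a relation of $G$ is

- *$k$-identifiable* if it belongs to every network that carries a faithful model with the same $k$-screen;
- *$k$-certified* if it belongs to every network with the same d-separations as $G$ for all $|T|\le k$.

Certified relations are identifiable. They are exactly the relations that can be deduced from CI tests alone.

### 2.2 Sparse random networks

Fix $c,\lambda,\sigma>0$. For every $u>v$, independently include $u\to v$ with probability $c/n$, the pair $u\leftrightarrow v$ with probability $\lambda/n$, and the selection pair $\{u,v\}$ with probability $\sigma/n$. The analyst does not know the order. We write *whp* for "with probability tending to one as $n\to\infty$". Put

$$q=1-e^{-\sigma},\qquad g(t)=1-q+qe^{ct},\qquad \theta=\frac{\ln g(1)}{c}.$$

Asymptotically, $q$ is the fraction of selected genes and $\theta$ is the fraction of genes with a selected descendant.

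Let $\rho$ be the largest solution of $\rho=1-e^{-\lambda\theta\rho}$. Draw $t$ uniformly from $[0,1]$. Given $t$, let $N$ be the sum of independent $\mathrm{Bernoulli}(\rho)$ and $\mathrm{Poisson}(\rho\ln g(t))$ variables. Define

$$\kappa_k=\Pr(N\ge k+1).$$

For every $k$, we have $\kappa_k>0$ if and only if $\lambda\theta>1$. In particular,

$$\kappa_0=1-(1-\rho)\int_0^1 g^{-\rho}\,dt,\qquad \kappa_1=1-\int_0^1 g^{-\rho}\big(1+\rho(1-\rho)\ln g\big)\,dt .$$

## 3 Methodology

### 3.1 How confounding imitates selection

Let $A_T$ be the set of genes with a selected descendant in $G_T$, and write $A=A_\varnothing$. Call a set $W$ *closed* if it contains $A_T$ and all the $G_T$-parents of its members. The *districts* of $W$ are its connected components under the confounded pairs of $G_T$. A knocked-out gene is a district by itself. The *family* $F(D)$ of a district $D$ is $D$ together with its parents in $G_T$.

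**Example 1.** Take $1\to3\leftrightarrow4\leftarrow2$, with genes $3$ and $4$ selected. Let their latent variable contain a uniform guess $Y$ of $X_1$. Gene $3$ enters a lethal state unless $Y=X_1$. Gene $4$ does so unless $(Y,X_2)$ satisfies a given criterion. The survivors are then filtered exactly as if $\{1,2\}$ were a selection pair with that criterion.

Knockouts threaten this imitation in two ways. They can cut the confounded path. They can also disconnect a gene on the path from selection, so that its formerly lethal state becomes visible. We overcome both by routing each value around a cycle of equality tests. If one test is disabled, the others imply it, so it never fails in a survivor.

### 3.2 Algorithm: certifying selection pairs

**Algorithm 1.** For each $T$ with $|T|\le k$, run the following tests in $P_T$.

1. Let $A_T$ consist of the genes $v$ for which some $u\ne v$ satisfies both $I_v\not\perp X_u$ and $I_u\not\perp X_v$.
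2. For $v\in A_T$, let $F_T(v)=\{u\in A_T: I_v\not\perp X_u\mid X_{A_T\setminus u}\}$.
3. Output each pair $\{i,j\}\subseteq A_T$ that lies in no $F_T(v)$ and satisfies $X_i\not\perp X_j\mid X_{A_T\setminus\{i,j\}}$.

Step 1 is the perturbation symmetry of [1]. The algorithm makes $O(n^{k+2})$ tests, each involving at most one indicator.

**Proposition 3.1.** For every faithful model on any network, Algorithm 1 outputs exactly the selection pairs that, for some $|T|\le k$, lie in no family of $A_T$. All these pairs are $k$-certified.

### 3.3 Identifiability results

In this section $G$ is the random network of Section 2.2. To *rewire* a set of selection pairs is to replace it by any set of pairs with the same union.

**Theorem 3.2 (Exact limit for selection pairs).** Let $k\in\{0,1\}$ and $\varepsilon>0$. Whp, the following hold for every faithful model on $G$.

- (a) Algorithm 1 outputs no false pair, and finds at least a fraction $1-\kappa_k^2-\varepsilon$ of the selection pairs.
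- (b) There is a set $\mathcal H$, containing at least a fraction $\kappa_k^2-\varepsilon$ of the selection pairs, such that every rewiring of $\mathcal H$ carries a faithful model with the same $k$-screen.

Hence the fraction of $k$-identifiable selection pairs is within $\varepsilon$ of $1-\kappa_k^2$.

**Theorem 3.3 (Threshold for all relations).**

- (a) If $\lambda\theta\le1$, the fraction of relations that are $1$-certified tends to one in probability.
- (b) If $\lambda\theta>1$, there is $\delta>0$ such that whp, for every faithful model on $G$, at least $\delta n$ relations of each of the three kinds are not $1$-identifiable.

**Theorem 3.4 (Several knockouts per cell).** Fix any $k\ge0$.

- (a) The fraction of $k$-certified selection pairs tends to $1-\kappa_k^2$ in probability, and Algorithm 1 attains this limit.
- (b) If $\lambda q>1$, there is $\delta>0$ such that whp, for every faithful model on $G$, at least $\delta n$ regulations are not $k$-identifiable.

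**Remark 3.5.** The variable $N$ counts the attachments of a selected gene to the giant district of $A$. These are the gene itself, if it lies in that district, and its children there. Removing an attachment costs one knockout. A selection pair is exposed once either endpoint is detached. It therefore stays hidden when both endpoints have more than $k$ attachments, which has limiting probability $\kappa_k^2$.

**Remark 3.6.** In Theorems 3.2 and 3.3, the alternative model multiplies the survival probability of every experiment by the same constant. Relative survival rates, of the kind used for validation in [1], therefore do not distinguish the two models.

## 4 Numerical illustration

The simulations of [1] have as many regulations as genes, which corresponds to $c=2$. With $\sigma=1$ we get $\theta\approx0.809$, so the threshold is $\lambda\approx1.24$. Evaluating the formula of Theorem 3.2 gives these identifiable fractions of selection pairs.

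| $\lambda$ | Soft perturbations only | One knockout per cell |
|---|---|---|
| 1 | 100% | 100% |
| 2 | 40% | 93% |
| 3 | 13% | 83% |

The main simulations of [1] use at most three confounded pairs on at least ten genes. This corresponds to $\lambda\le0.6$, which is below the threshold for every $c$ and $\sigma$.

The loss can be almost total. If $\lambda>1$, $\sigma$ and $k$ are fixed and $c\to\infty$, then $\theta\to1$ and $\kappa_k\to1$.

## 5 Conclusion and Discussion

For selection pairs in sparse random networks, with at most one knockout per cell, CI tests already extract asymptotically everything that is identifiable. Whether almost the whole network can be recovered is decided by the percolation of confounding upstream of selection.

**Limitations.** The alternative models are faithful but specially constructed. They use lethal states and have a smaller absolute survival probability. If lethal states are excluded, or absolute survival is known, we claim the lower bounds only for CI methods. The positive results assume exact distributions and do not bound sample size.

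We obtain the exact fraction only for selection pairs. For $k\ge2$, the exact limit for methods beyond CI tests remains open.

## Appendix A. Related work

**Interventional discovery under selection.** The closest works are [1–3]. They give algorithms and characterize CI equivalence, and [1] exhibits small inducing paths that mimic direct relations. They do not quantify the loss in large networks, or show that it persists for whole distributions.

Carey et al. [4] characterize distributional equivalence when the experimenter may observe the natural value of every variable and then overwrite it. Our equivalences concern screens of bounded order, and rely on redundant routes through the network.

**Random causal graphs.** Equivalence classes of random DAGs are studied in [5–7]. Jahn et al. [7] also show that uniformly random mixed graphs have large equivalence classes, by finding edges whose deletion preserves d-separation. These results do not involve selection.

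**Borrowed ideas.** Sending a value by guessing it and conditioning on success is the classical form of post-selected teleportation; see [14]. Related transformations of latent and selected variables appear in [4]. Disjoint paths as protection against faults are standard in distributed computing [15]. The description of separation by districts follows [9, 10].

## Appendix B. Proof

### B.1 What CI relations reveal

Fix $T$, and write $\sim$ for d-connection. For a closed set $W$, let $H_T(W)$ be the undirected graph on $X_W$ and all the indicators that has

- an edge $X_iX_j$ for each selection pair $\{i,j\}$;
- a clique on $X_{F(D)}\cup I_D$ for each district $D$ of $W$.

Indicators of genes outside $W$ are isolated.

**Lemma B.1.** A d-separation holds if and only if the same separation holds in $H_T(W)$, where $W$ is the smallest closed set containing every $v$ whose $X_v$ occurs in the statement.

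*Proof.* By [9], d-separation is equivalent to separation in the moral graph of the ancestors of all variables in the statement. These variables include every $S_{ij}$, so the genes in the moral graph are those of $W$. Deleting the conditioned vertex $S_{ij}$ leaves the edge $X_iX_j$.

Latent variables are never conditioned on, so we may delete each connected set of them and join all its neighbours. Such a set consists of the latent parents of one district $D$, and its neighbours are $X_{F(D)}\cup I_D$. A district without latent parents is a single gene, and moralization gives its clique directly. ∎

**Lemma B.2.**

- (a) $v\in A_T$ if and only if $I_v\sim X_u$ and $I_u\sim X_v$ for some $u\ne v$. If $v\notin A_T$, then $I_v\sim X_u$ if and only if $u$ is a descendant of $v$ in $G_T$.
- (b) Let $W$ be closed and $u,v\in W$. Distinct $u,v$ share a district if and only if $I_u\sim I_v\mid X_W$. The gene $u$ lies in the family of the district of $v$ if and only if $I_v\sim X_u\mid X_{W\setminus u}$.
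- (c) For distinct $i,j\in A_T$, we have $X_i\sim X_j\mid X_{A_T\setminus\{i,j\}}$ if and only if $\{i,j\}$ is a selection pair or lies in a family of $A_T$.

Consequently, networks with the same d-separations in experiment $T$ have the same closed sets, districts and families.

*Proof.* (a) Suppose $v\notin A_T$. If $u$ is a descendant of $v$, a directed path connects $I_v$ to $X_u$. Otherwise $I_v$ is isolated in the graph of Lemma B.1. Descendants of $v$ also lie outside $A_T$, so acyclicity rules out connection in both directions.

If $v\in A_T$, its component in $H_T(A_T)$ contains a selection pair. It therefore contains $X_u$ and $I_u$ for some $u\ne v$, which gives both connections.

(b, c) The paths in question can have only indicators as interior vertices. Each indicator belongs to just one of the district cliques. The claims follow from Lemma B.1.

Finally, $W$ is closed exactly when it contains $A_T$ and every $v\notin A_T$ with a descendant in $W$. So (a) determines the closed sets, and (b) determines their districts and families. ∎

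*Proof of Proposition 3.1.* Lemma B.2 and faithfulness give the description of the output. The output depends only on d-separations and consists of true selection pairs on every network. Hence it is certified. ∎

### B.2 Exact imitation

Call a gene *active* in experiment $T$ if it lies in $A_T\setminus T$. Call a set of genes *supported* if there are pairwise vertex-disjoint directed paths, possibly of length zero, from its members to selected genes. A member is active whenever $T$ misses its path. Therefore

$$\text{a supported set has at most }|T|\text{ inactive members.}\tag{1}$$

We use the following structures.

- A *wire* is a path of confounded pairs with at least one edge.
- A *$k$-cable from $i$ to $z\ne i$* consists of $k+1$ wires that end at $z$ and are otherwise disjoint. Each starts at $i$ or at a child of $i$. The set of all their genes must be supported.
- A *ring* is a cycle of confounded pairs whose gene set is supported.
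- A *$k$-hub system* $\mathbf z$ consists of $k+1$ distinct selected genes, called hubs. When $k=1$, they must lie on a common ring.

Let $\mathcal H(\mathbf z)$ be the set of selection pairs whose two endpoints each have a $k$-cable to every hub.

**Lemma B.3.** For any $k$, rewiring $\mathcal H(\mathbf z)$ preserves all d-separations in all experiments with $|T|\le k$.

*Proof.* Rewiring preserves the selected genes, and hence all closed sets, districts and families. Fix $T$ and choose a hub $z\notin T$. It is active because it is selected.

By (1), every cable to $z$ has a wire whose genes are all active. So all endpoints of $\mathcal H(\mathbf z)$ lie in the family of the district of $z$, in every closed set. They form a clique in each $H_T(W)$ both before and after rewiring. Apply Lemma B.1. ∎

**Lemma B.4 (Imitation).** Let $M$ be a faithful model on $G$. Suppose $G'$ arises from $G$ in one of the following ways.

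- (i) $k\le1$, a regulation $i\to j$ is deleted, and $G'$ has a $k$-cable from $i$ to $j$.
- (ii) $k=1$, a confounded pair $i\leftrightarrow j$ is deleted, and $G'$ has a ring through $i$ and $j$.
- (iii) $k\le1$, and $\mathcal H(\mathbf z)$ is rewired for a $k$-hub system $\mathbf z$.
- (iv) $k$ is arbitrary, a regulation $i\to j$ is deleted, and $G'$ has a $k$-cable from $i$ to $j$ whose wires contain only selected genes.

Then $G'$ carries a faithful model $M'$ with the same $k$-screen as $M$. In cases (i)–(iii), all survival probabilities are multiplied by one positive constant.

*Proof.* **Registers.** For each cable in the hypothesis, with source $i$, add a new coordinate to the latent variable of each of its edges. This *register* is uniform on the state space of $X_i$. Different cables and rings use separate registers, even when they overlap.

In case (ii), let $\zeta$ be the deleted latent variable. In case (iii), let $\zeta$ be the vector of noises $\xi$ of the pairs in $\mathcal H(\mathbf z)$. Put $\zeta$ in a register on one edge of the ring. Give every other edge of the ring a register uniform on the range of $\zeta$. In case (iii) with $k=0$, make $\zeta$ private noise of the single hub instead. All the uniform registers are independent of each other and of the exogenous variables of $M$.

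**Mechanisms.** Every gene computes a value by its mechanism in $M$. If one of its inputs was deleted, it uses in its place a fixed one of its registers on the corresponding cable or ring. Genes also perform tests:

- The first gene of a wire of a cable with source $i$ tests that its register equals $X_i$. It knows this value because it is $i$ or a child of $i$.
- Every other gene of a cable, and every gene of a ring, tests that its registers on that cable or ring agree.
- In case (iii), each hub evaluates all criteria of $\mathcal H(\mathbf z)$ on its copies of the expression values and of $\zeta$. It tests that they all hold.

Add a state $\bot$ to every gene. A gene that is not knocked out outputs $\bot$ if one of its tests fails or one of its parents is $\bot$. Otherwise it outputs its computed value. Knocked-out genes behave as in $M$.

Every selection criterion of $G'$ fails if an argument is $\bot$. Otherwise, a criterion outside the rewired set behaves as in $M$, and any other criterion passes. This defines a model $M'$ on $G'$.

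**Survival.** Fix $|T|\le k$. Let the *provisional* values be those obtained by ignoring all tests, and evaluate the tests at these values. Induction along the causal order shows that $v$ outputs $\bot$ exactly when some $G'_T$-ancestor of $v$ outside $T$ fails a test. Otherwise $v$ outputs its provisional value.

Hence a cell survives if and only if all active genes pass their tests and the retained criteria hold at the provisional values.

**Cases (i)–(iii).** Let $\mathcal E$ be the event that every register equals the quantity it carries, namely the provisional $X_i$ or $\zeta$.

If $k=0$, all genes on the cables are active, so their equality tests pass exactly on $\mathcal E$. If $k=1$, the tests of one cable or ring form a cycle of equalities, with one equality per gene. By (1), at most one of these genes is inactive, and the other equalities imply its equality.

Thus the active equality tests pass exactly on $\mathcal E$, and on $\mathcal E$ the inactive ones pass too. On $\mathcal E$, the provisional values are also the values in $M$. In case (iii) at least one hub is active. It enforces the removed criteria, and when they hold every hub passes.

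It follows that a cell survives in $M'$ exactly when $\mathcal E$ occurs and the cell survives in $M$. On this event no gene outputs $\bot$, and the two models give the same $(X,I)$.

The carried quantities do not depend on the uniform registers. In case (i), this is because $i$ is not a descendant of $j$. So, given the exogenous variables of $M$, the probability of $\mathcal E$ is a positive constant: the product of the inverse sizes of the uniform registers. This constant does not depend on $T$. The claims about screens and survival follow.

**Case (iv).** Each gene of the cable is active or knocked out, so no survivor displays $\bot$. If $j\notin T$, some wire avoids $T$, and passing the tests forces every register at $j$ to equal $X_i$. If $j\in T$, the registers affect no provisional value. In both situations survivors have the values given by $M$.

Given the exogenous variables of $M$, the probability of passing the tests is positive. It does not depend on the value of $X_i$, since permuting the state space of $X_i$ preserves the law of the registers. It therefore cancels on conditioning, and $P_T$ is unchanged.

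**Faithfulness.** In case (iii), apply Lemma B.3. In the other cases $G'$ is a subgraph of $G$. Each CI relation of the common screen is a d-separation in $G$, and therefore also in $G'$. ∎

### B.3 The random network

We use two standard facts about the binomial random graph on $m$ vertices with edge probability $p$, where $mp\to\mu$.

- **Components [11].** If $\mu\le1$, all components have size $o(m)$ in probability. If $\mu>1$, one component has size $(\rho_\mu+o(1))m$, where $\rho_\mu>0$ solves $\rho_\mu=1-e^{-\mu\rho_\mu}$, and all others have size $o(m)$.
- **Distances [12, Theorem 3.14].** If $\mu>1$ and $\varepsilon>0$, the probability that two given vertices are connected but at distance greater than $(1+\varepsilon)\log_\mu m$ tends to zero.

**Lemma B.5.** Whp every gene has at most $n^{0.1}$ ancestors and at most $n^{0.1}$ descendants. Moreover, $|A\cap[1,tn]|/n\to(\ln g(t))/c$ in probability, uniformly in $t\in[0,1]$.

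*Proof.* Expose the descendants of a gene in causal order. If $D$ have been found, the next gene joins with probability at most $cD/n$. In that event the product $D(D+1)\cdots(D+19)$ grows by the factor $1+20/D$. Its final expectation is therefore at most $20!\,(1+20c/n)^n$. Markov's inequality gives $\Pr(D>n^{0.1})=O(n^{-2})$. The same holds for ancestors, and a union bound proves the first claim.

For the second, suppose first that genes are selected independently with probability $q$. The count $a_v=|A\cap[v]|$ is a Markov chain that increases by one with probability $1-(1-q)(1-c/n)^{a_v}$. By the differential equation method [13], $a_{\lfloor tn\rfloor}/n$ converges uniformly in probability to the solution of

$$u'=1-(1-q)e^{-cu},\qquad u(0)=0.$$

This solution is $u=(\ln g)/c$.

The actual selected set has size $(q+o(1))n$ in probability, and is uniform given its size. It can thus be coupled whp between independent samples of densities $q\pm\varepsilon$. Since $A$ is increasing in the selected set and $u$ is continuous in $q$, the claim follows. ∎

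**Planting.** Fix $r$ and one kind of relation. We may either sample $r$ such relations uniformly from $G$, or *plant* them by adding them to $G$ at $r$ uniformly random disjoint pairs. Whp the planted pairs were not already present. The likelihood ratio between the two procedures is then

$$(1+o(1))\,\frac{m(m-1)\cdots(m-r+1)}{(\mathbb E m)^r},$$

where $m$ is the binomial number of relations of that kind. It tends to one in probability, so the total variation distance tends to zero.

By Hoeffding's inequality, the sampled proportion with a given property is within $\varepsilon$ of the true proportion, except with probability $2e^{-2\varepsilon^2r}$. We can therefore estimate proportions from planted relations, letting first $n$ and then $r$ tend to infinity.

**Marked genes.** Mark a uniformly random set $Z$ of genes, of fixed size. Plant any prescribed relations among them, with regulations following the causal order. In the resulting network put $B=A\setminus Z$.

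If $\lambda\theta>1$, let $\Gamma$ be the largest component of the confounded pairs on $B$, with ties broken at random. Otherwise let $\Gamma=\varnothing$. For $v\in Z$, let $m_v$ and $d_v$ be its numbers of children and spouses in $\Gamma$. These children and spouses are its *ports*. Say that two genes *clash* if they have a common descendant.

**Lemma B.6.**

- (a) The triples $(\mathbf 1[v\text{ was selected before planting}],m_v,d_v)$, for $v\in Z$, converge in law to independent copies of
$$\big(\mathrm{Bernoulli}(q),\ \mathrm{Poisson}(\rho\ln g(t)),\ \mathrm{Poisson}(\lambda\theta\rho)\big).$$
Here $t$ is uniform on $[0,1]$, and the coordinates are independent given $t$.
- (b) Whp no unplanted relation joins two marked genes. Also whp, the children and spouses in $B$ of marked genes are all distinct, no two of them clash, and none is an ancestor of a marked gene. Those outside $\Gamma$ lie in different components of $B$.
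- (c) Whp any disjoint pairs of ports can be joined by vertex-disjoint wires in $\Gamma$, such that no two genes on these wires clash and none is an ancestor of a marked gene.

The lemma also holds with $A$ replaced by the set of selected genes. In that case replace $\theta$ by $q$, $\rho$ by $\rho_{\lambda q}$ (zero if $\lambda q\le 1$), and $\ln g(t)$ by $cqt$.

*Proof.* Planting adds only ancestors of marked genes to $A$. So the limit in Lemma B.5 is unchanged, ancestor and descendant sets have size $O(n^{0.1})$, and each gene clashes with $O(n^{0.2})$ others.

(a, b) Expose the selection pairs first. The marked genes are asymptotically selected independently with probability $q$, and their rescaled positions are independent and uniform.

Next expose outgoing regulations, gene by gene in increasing order. On reaching a marked gene $v\approx tn$, we already know $B\cap[v-1]$ and the descendants of its members. Each member becomes a child of $v$ independently with probability $c/n$. The number of children in $B$ is thus asymptotically $\mathrm{Poisson}(\ln g(t))$, independently of the past.

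Then expose the confounded pairs between $Z$ and $B$. They give asymptotically independent $\mathrm{Poisson}(\lambda\theta)$ numbers of uniformly located spouses.

The set $R$ of all these children and spouses has size bounded in probability. Each new member must avoid only $O(n^{0.2})$ genes to meet the requirements on clashes and ancestors, so these hold whp. An unplanted relation inside $Z$ has probability $O(1/n)$.

Finally expose the confounded pairs inside $B$. They form a binomial random graph with mean degree tending to $\lambda\theta$. By symmetry, $\Gamma$ is uniform given its size $(\rho+o(1))|B|$. Membership in $\Gamma$ therefore thins the Poisson counts by $\rho$, which proves (a). All other components have size $o(n)$, so by symmetry whp none contains two members of $R$.

(c) We may assume $\mu=\lambda\theta>1$. Condition on everything except the confounded pairs inside $B$, and treat $|R|$ as bounded. Put $\ell=\lfloor1.1\log_\mu n\rfloor$, and call a wire *short* if it has at most $\ell$ edges. By the distance bound, whp any two ports are joined by a short wire.

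For large $n$ we have $(\lambda|B|/n)^\ell\le n^{1.15}$. So the expected number of short wires between two given genes is $O(n^{0.15}\log n)$. We exclude three configurations by first moments.

1. *A short wire between members of $R$ has an interior gene that clashes with a member of $R$ or with another gene of the wire, or is an ancestor of a marked gene.* There are $O(\ell^2)$ choices of positions. The offending gene has $O(n^{0.2})$ choices in place of $|B|$. The expected count is $O(n^{0.15-0.8}\log^3n)$.
2. *Two vertex-disjoint short wires between members of $R$ have clashing interior genes.* In the same way, the expected count is $O(n^{0.3-0.8}\log^4n)$.
3. *Two short wires with four distinct endpoints in $R$ intersect.* Keep the first wire, and follow the second from each of its ends until it first meets the first. This gives a tree with $e\le2\ell$ edges that contains four specified vertices. There are $O(\ell^5)$ shapes. Each has expected count at most $|B|^{e-3}(\lambda/n)^e=O(n^{2.3-3})$.

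All three expectations tend to zero. Any choice of short wires then has the required properties.

For the last assertion, note that the selected set is known after the first exposure and has asymptotic density $q$ in every interval. The same proof applies. ∎

**Building cables and rings.** Every gene on the wires in (c) has a directed path to a selected gene. These paths are pairwise disjoint and avoid $Z$. The genes on the wires, together with any selected marked genes, therefore form a supported set. They still do so after a planted regulation or confounded pair is deleted.

Put $N_v=m_v+\mathbf 1[d_v\ge1]$. Whp the following hold for distinct marked genes.

- **(C1)** If $i$ and $z$ are selected, $N_i\ge k+1$ and $d_z\ge k+1$, there is a $k$-cable from $i$ to $z$. To build it, join $k+1$ ports of $i$, at most one of them a spouse, to $k+1$ spouse ports of $z$. Extend the wires to $z$, and to $i$ in the case of a spouse.
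- **(C2)** If $z$ is selected, $m_i\ge k+1$ and $d_z\ge k+1$, the same construction with child ports only gives a $k$-cable from $i$ to $z$.
- **(C3)** If $z$ and $z'$ are selected and $d_z,d_{z'}\ge2$, joining their spouse ports gives a ring through both.

None of these cables or rings uses a planted regulation or confounded pair. Since $1-e^{-\lambda\theta\rho}=\rho$, the variables $N_v$ converge to independent copies of $N$.

### B.4 Proofs of the theorems

**Proof of Theorems 3.2 and 3.4(a).** Fix any $k$. Plant $r$ selection pairs and mark their endpoints.

*Pairs that are found.* Let $\{i,j\}$ be planted, with $N_i\le k$. Let $T$ consist of the children of $i$ in $\Gamma$, together with $i$ itself if $d_i\ge1$. Then $|T|\le k$.

Consider a district $D$ of $A_T$ whose family contains $i$. There are three possibilities.

- $D=\{i\}$ with $i\in T$. Its family is $\{i\}$.
- $D$ contains $i\notin T$, so $d_i=0$. By Lemma B.6(b), $D$ lies within the union of $\{i\}$ and the components of $B$ that contain spouses of $i$. None of these components is $\Gamma$.
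- $D$ contains a child of $i$ outside $T$, hence outside $\Gamma$. By Lemma B.6(b), $D$ lies within that child's component of $B$.

In the last two cases, Lemma B.6(b) also shows that $D$ contains neither $j$ nor a child of $j$. So no family contains both $i$ and $j$, and Algorithm 1 finds the pair by Proposition 3.1.

The events $\min(N_i,N_j)\le k$ for the planted pairs are asymptotically independent, each with probability $1-\kappa_k^2$. By planting, the algorithm finds at least a fraction $1-\kappa_k^2-\varepsilon$ of all selection pairs whp. If $\lambda\theta\le1$, then $\kappa_k=0$, and we are done with $\mathcal H=\varnothing$.

*Pairs that are hidden.* Suppose $\lambda\theta>1$ and fix $\eta>0$. Mark $h$ further genes. Choose $h$ so that, with limiting probability at least $1-\eta$, at least $k+1$ of them are selected and have $d_z\ge k+1$.

By (C3), these $k+1$ genes form a hub system $\mathbf z$. By (C1), every planted pair with $N_i,N_j\ge k+1$ lies in $\mathcal H(\mathbf z)$. These events are asymptotically independent, each with probability $\kappa_k^2$.

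Now pass from planting to sampling. Up to an event of probability $o(1)$, the $h$ further genes are chosen independently of the sample. They contain at most $h^{k+1}$ hub systems, so Hoeffding's inequality applies to all these systems at once when $r$ is large. Let $n\to\infty$, then $r\to\infty$, then $\eta\to0$. We conclude that whp some $\mathcal H(\mathbf z)$ contains at least a fraction $\kappa_k^2-\varepsilon$ of the selection pairs.

We may assume $\varepsilon<\kappa_k^2$, so that this set has at least two pairs. Any $\{i,j\}\in\mathcal H(\mathbf z)$ can then be removed by a rewiring: replace it by $\{i,w\}$ and $\{j,w\}$, where $w$ is a third endpoint of $\mathcal H(\mathbf z)$.

Lemma B.3 shows that no pair in $\mathcal H(\mathbf z)$ is $k$-certified, which proves Theorem 3.4(a). For $k\le1$, Lemma B.4(iii) proves Theorem 3.2. ∎

**Proof of Theorem 3.3(a).** Selection pairs are covered by Theorem 3.4(a). For the other two kinds, it suffices to show that one planted relation is $1$-certified whp. Let $G'$ be any network with the same d-separations for $|T|\le1$ as the planted network $G$. We use throughout that the two networks have the same closed sets, districts and families (Lemma B.2).

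*A planted regulation $i\to j$.* Let $W$ be the smallest closed set for $T=\varnothing$ that contains $j$. It has size $(\theta+o(1))n$ and is independent of the confounded pairs. Since $\lambda\theta\le1$, the district $D$ of $j$ in $W$ has size $o(n)$. The number of children of $i$ is bounded in probability. By symmetry, whp $D$ contains neither $i$ nor any child of $i$ other than $j$.

Thus $i\in F(D)\setminus D$, so $G'$ has a regulation $i\to w$ with $w\in D$. Suppose $w\ne j$. Knock out $j$, and let $W'\subseteq W$ be the smallest closed set containing $w$ in that experiment. In $G'$, the family of the district of $w$ contains $i$. In $G$, that district is contained in $D\setminus\{j\}$, so its family does not contain $i$. This contradiction shows that $w=j$.

*A planted confounded pair $i\leftrightarrow j$.* Let $W$ be the smallest closed set containing $i$ and $j$. For the same reasons, without the planted pair, $i$ and $j$ whp lie in distinct components $C_i$ and $C_j$ of $W$. So $C_i\cup C_j$ is a district of $G$, and hence of $G'$. Therefore $G'$ has a pair $u\leftrightarrow u'$ with $u\in C_i$ and $u'\in C_j$.

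Suppose $u\ne i$. Knock out $i$, and take the smallest closed set containing $u$ and $u'$, which lies in $W$. These two genes share a district in $G'$ but not in $G$, a contradiction. So $u=i$, and symmetrically $u'=j$. ∎

**Proof of Theorems 3.3(b) and 3.4(b).** Suppose $\lambda\theta>1$ and take $k=1$. Selection pairs are covered by Theorem 3.2.

- For a planted regulation $i\to j$, consider the event that $j$ is selected, $m_i\ge2$ and $d_j\ge2$. On this event, (C2) and Lemma B.4(i) show that the regulation is not $1$-identifiable.
- For a planted pair $i\leftrightarrow j$, consider the event that both genes are selected and $d_i,d_j\ge2$. On this event, (C3) and Lemma B.4(ii) show that the pair is not $1$-identifiable.

By Lemma B.6(a), these events have positive limiting probability and are asymptotically independent across planted relations. The existence of the cable or ring is a property of the network alone, so the conclusion holds for every faithful model. Planting proves Theorem 3.3(b).

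Finally, suppose $\lambda q>1$ and fix any $k$. Use the version of Lemma B.6 for selected genes. For a planted regulation $i\to j$, the event that $j$ is selected, $m_i\ge k+1$ and $d_j\ge k+1$ has positive limiting probability. These events are again asymptotically independent across planted regulations. On this event, (C2) gives a $k$-cable whose wires contain only selected genes. Lemma B.4(iv) and planting prove Theorem 3.4(b). ∎
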